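# Integrated Consistency of Convex Least Squares on the Convex Hull of the Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** The least squares estimator of a convex regression function converges uniformly on interior compact sets when the response has a finite second moment. We ask when, for i.i.d. observations, the largest convex interpolant of the fitted values also converges in integrated squared error over the convex hull of the design. If the design density is bounded above and below on a convex body, this holds for every square integrable response if and only if the Hilbert metric of the body is Gromov hyperbolic. Thus it holds on a ball, while on every polytope of dimension at least two it fails for some heteroscedastic errors. If the design is only assumed equivalent to Lebesgue measure, convergence in mean always holds in dimension one. In higher dimensions, for any nondegenerate i.i.d. errors with finite variance and any unbounded nondecreasing loss, there is such a design on the ball under which the integrated loss of every least squares fit is almost surely unbounded.

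## 1 Introduction

Let $(X_1,Y_1),(X_2,Y_2),\dots$ be independent copies of a pair satisfying
$$Y=\phi(X)+\epsilon,\qquad \mathbf E(\epsilon\mid X)=0,$$
where $\phi:\mathbb R^d\to\mathbb R$ is convex and $X$ has law $\nu$ on a closed convex set $\mathfrak X$. Minimizing $\sum_{i\le n}(Y_i-\psi(X_i))^2$ over convex $\psi$ determines fitted values $Z_1,\dots,Z_n$. Seijo and Sen (2011) take as their estimator $\hat\phi_n$ the largest convex function with these values. It is finite exactly on the convex hull $H_n$ of $X_1,\dots,X_n$. They prove that $\hat\phi_n\to\phi$ uniformly on compact subsets of the interior $\mathfrak X^\circ$, assuming only that $\mathbf EY^2<\infty$ and that $\nu$ is equivalent to Lebesgue measure on $\mathfrak X$. See also Lim and Glynn (2012).

These hypotheses belong to an $L_2$ theory, but the conclusion does not control the $L_2$ error
$$L_n=\int_{H_n}(\hat\phi_n-\phi)^2\,d\nu .$$
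In this paper we determine how far the theorem can be strengthened in that direction.

The boundary is known to cause trouble. Ghosal and Sen (2017) and Liao et al. (2024) prove inconsistency at an endpoint of an interval and at a vertex of a cube. Balázs et al. (2015) observe that extrapolation can make the expected squared error infinite. None of this decides the behavior of $L_n$, which involves no extrapolation. The integrated risk bounds of Han and Wellner (2016), Kur et al. (2024), Wang (2026) and Cheng and Zhang (2026) concern light-tailed errors and fits with a prescribed bound on their values or slopes. The bounds of Kur et al. (2024) for the unrestricted fit measure the error at the design points.

We impose no bound on the fit and no further moment condition. For densities bounded above and below on a convex body, we show that $L_n\to0$ for all square integrable responses exactly when the Hilbert metric of the body is Gromov hyperbolic. The ball is then a good domain and the cube a bad one. This is the opposite of the order given by the minimax rates of Han and Wellner (2016). For general designs we show that $\mathbf EL_n\to0$ when $d=1$. When $d\ge2$, the elementary bound $L_n=o(n)$ cannot be improved, even for $\phi=0$ and standard normal errors.

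Several of the methods have familiar sources. The one-dimensional proof uses the exchangeability argument of Stone (1977). Cap coverings go back, in the study of random polytopes, to Bárány and Larman (1988), and Vu (2005) measures the influence of a point through the small caps containing it. The term "engulfing" comes from the Monge–Ampère equation (Gutiérrez and Huang, 2000), and Lemma 2.3 is a variant of the characterization of hyperbolicity by Benoist (2003). Our last example uses, as do Balázs et al. (2015), the steep slope forced by two nearby observations.

Section 2 collects properties of the estimator and of convex bodies. Section 3 states the main results and derives them from a sequence of lemmas, which are proved in Section 4. The Appendix contains the geometric proofs.

## 2 Finite sample properties and geometry of the domain

We write $\|\cdot\|$ for the Euclidean norm and $|\cdot|$ for volume or absolute value. A convex body is a compact convex set with nonempty interior. The constants $c>0$ and those implied by $\lesssim$ may depend on $\mathfrak X$ and on the law of $(X,Y)$, but not on sample sizes, scales or caps.

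### 2.1 The estimator

The following facts are in Seijo and Sen (2011, Section 2) or follow at once from it. The vector $\mathbf Z=(Z_i)$ is the projection of $\mathbf Y=(Y_i)$ on a closed convex cone. Hence, for every convex $\psi$,
$$\sum_i(\psi(X_i)-Z_i)(Y_i-Z_i)\le0,\qquad \sum_i\psi(X_i)(Y_i-Z_i)\le0, \tag{1}$$
and
$$\|\mathbf Z\|^2=\|\mathbf Y\|^2-\|\mathbf Y-\mathbf Z\|^2=\max_{\psi\text{ convex}}\sum_i\big(2\psi(X_i)Y_i-\psi(X_i)^2\big). \tag{2}$$

A *least squares fit* is any convex $\psi:H_n\to\mathbb R$ with $\psi(X_i)=Z_i$ for all $i$. A *minorant* is an affine function $\ell$ with $\ell(X_i)\le Z_i$ for all $i$. For $x\in H_n$, linear programming duality gives
$$\hat\phi_n(x)=\min\Big\{\sum\theta_iZ_i:\ \theta\ge0,\ \sum\theta_i=1,\ \sum\theta_iX_i=x\Big\}=\max\{\ell(x):\ell\text{ a minorant}\}. \tag{3}$$
If $\theta$ and $\ell$ are optimal at $x$, then $\ell(X_i)=Z_i$ whenever $\theta_i>0$. The value $\hat\phi_n(x)$ is semialgebraic in $x$ and the data, so $L_n$ is a random variable.

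### 2.2 Caps and the Hilbert metric

Let $G$ be a convex body with centroid $g$. The Minkowski–Radon inclusion says that $g-(G-g)/d\subset G$. Consequently
$$\max_G\delta\le(d+1)\,\delta(g)\quad\text{for every affine }\delta\text{ that is nonnegative on }G. \tag{4}$$
By Grünbaum (1960), a closed half-space containing $g$ contains at least a fraction $1/e$ of $G$.

Call $G^\flat=(G+g)/2$ the *core* of $G$, and put $\eta=4^{-d-1}$. Each point $(x+g)/2$ of the core is the centroid of $(x+G)/2\subset G$. Therefore
$$|G^\flat|\ge2\eta|G|,\qquad |G\cap P|\ge2\eta|G|\ \text{ for each closed half-space $P$ meeting }G^\flat. \tag{5}$$

Now let $\mathfrak X$ be a convex body, scaled to have volume one. A *depth function* is a nonconstant affine $\delta$ with $\min_{\mathfrak X}\delta=0$. It defines a *cap* and its enlargements,
$$C=\{x\in\mathfrak X:\delta(x)\le1\},\qquad C^a=\{x\in\mathfrak X:\delta(x)\le a\},\quad a\ge1.$$
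We write $\delta=\delta_C$ and allow $C=\mathfrak X$. For $x\in\mathfrak X^\circ$, let $v(x)>0$ be the least volume of a cap containing $x$.

We say that $\mathfrak X$ is *engulfing* if there is $A\ge1$ such that $D\subset C^A$ whenever the caps $C,D$ meet and $|D|\le|C|$. The caps of width $t\to0$ along two adjacent facets show that the cube is not engulfing when $d\ge2$.

**Lemma 2.1.** *Let $C,D$ be caps and $a,b\ge1$.*

1. *We have $|D^b|\le b^d|D|$, and $\max_{D^b}\delta\le b\max_D\delta$ for affine $\delta\ge0$ on $\mathfrak X$. In particular $D\subset C^a$ implies $D^b\subset C^{ab}$.*
2. *If $G\subset G'$ are convex bodies and $\delta\ge0$ on $G$ is affine, then $\max_{G'}\delta\le(1+d|G'|/|G|)\max_G\delta$. In particular, either $C^a=\mathfrak X$ or $|C^a|\ge(a-1)|C|/d$.*
3. *If $\mathfrak X$ is engulfing, $C$ meets $D$ and $|D|\le B|C|$, then $D\subset C^{(1+dB)A}$.*

**Lemma 2.2.** *For $0<\zeta<1$ there is $r=r(d,\zeta)$ with the following property. Every convex body $G$ contains a family of at most $r$ disjoint Borel sets, its $\zeta$-cells, each of volume at least $|G|/r$, such that every convex subset of $G$ of volume at least $\zeta|G|$ contains a cell.*

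Up to a conventional factor of two, the Hilbert metric on $\mathfrak X^\circ$ is
$$h(x,y)=\log\sup_\delta\frac{\delta(x)}{\delta(y)}+\log\sup_\delta\frac{\delta(y)}{\delta(x)},$$
where $\delta$ ranges over affine functions positive on $\mathfrak X^\circ$. Both terms are nonnegative, and segments are geodesics. The metric is *Gromov hyperbolic* if there is $\Delta$ such that each side of each triangle in $\mathfrak X^\circ$ lies within distance $\Delta$ of the union of the other two.

**Lemma 2.3.** *A convex body is engulfing if and only if its Hilbert metric is Gromov hyperbolic.*

Hyperbolicity holds when the boundary is $C^2$ with positive curvature (Karlsson and Noskov, 2002) or real analytic (Benoist, 2003). For $d\ge2$ it forces the body to be strictly convex with $C^1$ boundary (Benoist, 2003).

## 3 Consistency on the convex hull

### 3.1 Assumptions

The first condition is the stochastic design setting (A5)–(A7) of Seijo and Sen (2011).

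**(B1)** The observations are i.i.d., $\mathbf EY^2<\infty$, and $\mathbf E(Y\mid X)=\phi(X)$ for a convex $\phi:\mathbb R^d\to\mathbb R$. The law $\nu$ of $X$ is equivalent to Lebesgue measure on a closed convex set $\mathfrak X$ with nonempty interior.

**(B2)** The set $\mathfrak X$ is a convex body, and the density of $\nu$ on $\mathfrak X$ is bounded away from zero and infinity.

Under (B1), Theorem 3.1(i) of Seijo and Sen (2011) states that, almost surely,
$$\sup_F|\hat\phi_n-\phi|\to0\quad\text{for every compact }F\subset\mathfrak X^\circ. \tag{6}$$

### 3.2 Main results

**Theorem 3.1.** *Let $\nu$ satisfy (B2).*

1. *If the Hilbert metric of $\mathfrak X$ is Gromov hyperbolic, then $L_n\to0$ almost surely and in mean for every law that satisfies (B1) and has design $\nu$.*
2. *Otherwise there is $\sigma\in L_2(\nu)$ with the following property. If $Y=\sigma(X)\xi$, with $\xi$ standard normal and independent of $X$, then $L_n$ is not bounded in probability and $\limsup_nL_n=\infty$ almost surely.*

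The conditional variance in part 2 is unbounded, as (B1) permits. We do not claim that consistency fails on the cube under (B2) when the errors are independent of $X$. Without (B2), such errors do lead to failure, even on the ball.

**Theorem 3.2.**

1. *Under (B1), $\sup_{H_n}|\hat\phi_n|=o(\sqrt n)$ and $L_n=o(n)$ almost surely.*
2. *Under (B1) with $d=1$, $\mathbf EL_n\to0$.*
3. *Let $d\ge2$, let $\epsilon$ have mean zero and finite positive variance, and let $0<a_n\to0$. There is a law $\nu$, equivalent to Lebesgue measure on the unit ball, for which the following holds when $Y=\epsilon$ is independent of $X$. Almost surely, for infinitely many $n$, there is a set in $H_n$ of $\nu$-measure at least $a_n$ on which every least squares fit is at least $a_n\sqrt n$.*

In part 3 we have $L_n\ge a_n^3n$ infinitely often, so part 1 is sharp. The next statement shows that, for $d\ge2$, (6) already accounts for every integrated loss that (B1) can control.

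**Corollary 3.1.** *Let $d\ge2$, and let $\varrho:[0,\infty)\to[0,\infty)$ be nondecreasing with $\varrho(0+)=0$. Then $\int_{H_n}\varrho(|\hat\phi_n-\phi|)\,d\nu\to0$ almost surely for all laws satisfying (B1) if and only if $\varrho$ is bounded. If $\varrho$ is unbounded and $\beta_n\to\infty$, there is a law satisfying (B1), with $\phi=0$ and independent standard normal errors, under which this integral has limit superior $\infty$ almost surely. The same holds under that law for any least squares fits, with or without truncation at $\pm\beta_n$.*

### 3.3 Proof of the main results

Both theorems use consistency at the design points.

**Lemma 3.1.** *Under (B1), $T_n:=n^{-1}\sum_{i\le n}(Z_i-\phi(X_i))^2\to0$ almost surely and in mean.*

*Proof of Theorem 3.1.* We scale $\mathfrak X$ to have volume one. Almost surely $H_n\subset\mathfrak X^\circ$ for all $n$.

**Step I.** We first bound the estimator from below. Fix $\zeta\in(0,\eta]$, and let $\kappa$ be a positive lower bound for the density divided by $4r(d,\zeta)$. For $n\ge8$, let $N$ be the power of two with $N\le n<2N$. Call a convex body $G\subset\mathfrak X$ *full* if each of its $\zeta$-cells contains at least $\kappa N|G|$ of $X_1,\dots,X_N$. Put
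$$b_n=\max_{i\le n}(-Z_i)_+,\qquad S_N=1+N^{-1}\sum_{i\le2N}Y_i^2 .$$
By (3), $\hat\phi_n\ge-b_n$.

**Lemma 3.2.** *Assume (B1) and (B2). The probability that $G$ is not full is $\lesssim e^{-cN|G|}$, even if up to three prescribed observations are not counted. If $\mathfrak X$ is full, then $b_n^2\le9S_N/\kappa$.*

In particular, almost surely $\mathfrak X$ is eventually full and $b_n$ is bounded.

**Step II.** In Steps II–IV we assume hyperbolicity, so that $\mathfrak X$ is engulfing with some constant $A$. For each $t\in\{1,\frac12,\frac14,\dots\}$, take a maximal family of disjoint caps $C$ of volume $t$. Let $\mathcal U_t$ be the family of their enlargements $U=C^A$. By maximality and engulfing, $\mathcal U_t$ covers $\{v\le t\}$.

Put $U'=U^{2A}$, $U^*=U^{A_1}$ and $U^{**}=U^{A_2}$. By Lemma 2.1 we can choose constants $4A^2\le A_1\le A_2$ so that:

- **(a)** $U^*$ contains every cap that meets $U'$ and has volume at most $2|U^{4A}|$.
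- **(b)** If $U\in\mathcal U_{t/2}$ meets $V\in\mathcal U_t$, then $V^*\subset U^{**}$.
- **(c)** For $U\in\mathcal U_t$ we have $t\le|U|\le|U^{**}|\lesssim t$, and $\sum_{U\in\mathcal U_t}\mathbf 1_{U^{**}}\lesssim1$.

For the overlap bound, note that the sets $U^{**}$ through a given point lie in one cap of volume $\lesssim t$, and contain disjoint caps of volume $t$.

Take $\zeta=\eta(AA_1)^{-d}$. Call $U\in\mathcal U_t$ *good* if $U^*$ is full. In that case every convex subset of $U^*$ of volume at least $\eta t$ contains at least $\kappa Nt$ design points. Let $I_U$ be the indicator that $U$ is not good. With $\Phi=\max_{\mathfrak X}|\phi|$, define
$$m_U=\Phi+\Big(\frac1{\kappa Nt}\sum_{i\le n:\ X_i\in U^*,\ v(X_i)\ge\eta t}(Z_i-\phi(X_i))^2\Big)^{1/2}.$$
An index $i$ occurs here only when $\eta t\le v(X_i)\lesssim t$. By (c), it therefore occurs for boundedly many pairs $(t,U)$, and
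$$\sum_tt\sum_{U\in\mathcal U_t}(m_U-\Phi)^2\lesssim T_n. \tag{7}$$

The next lemma is the main estimate. It says that any large excess over $m_U$ must come from nearby responses.

**Lemma 3.3.** *Let $U\in\mathcal U_t$ be good and $x\in U\cap H_n$. If $v(x)\ge t/2$, then $\hat\phi_n(x)\le m_U$. In every case,*
$$\hat\phi_n(x)\le2m_U+b_n+\Big(\sum_{i\le n:\ X_i\in U^*}(Y_i+b_n)^2\Big)^{1/2}.$$

**Step III.** The responses near caps that are not good make a negligible contribution.

**Lemma 3.4.** *As $N\to\infty$ through powers of two, almost surely and in mean,*
$$W_N:=\sum_tt\sum_{U\in\mathcal U_t}I_U\sum_{i\le2N:\ X_i\in U^{**}}(Y_i^2+S_N)\to0 .$$

**Step IV.** Suppose that $\mathfrak X$ is full and $x\in H_n$. Let $t_0$ be the scale with $t_0/2<v(x)\le t_0$, and choose $U_t\in\mathcal U_t$ containing $x$ for each $t\ge t_0$. Since $U_1=\mathfrak X$ is good, there is a smallest $t$ for which $U_t$ is good.

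If $t=t_0$, use the first bound of Lemma 3.3. Otherwise use the second, noting that $U_{t/2}$ is not good and $U_t^*\subset U_{t/2}^{**}$. Together with Lemma 3.2, this gives
$$\hat\phi_n(x)^2\lesssim S_N+\sum_t\sum_{U\in\mathcal U_t}\mathbf 1_U(x)\Big[(m_U-\Phi)^2+I_U\sum_{i\le2N:\ X_i\in U^{**}}(Y_i^2+S_N)\Big].$$
We integrate over $H_n\setminus F$, using $\nu(U)\lesssim t$ and (7). For every compact $F\subset\mathfrak X^\circ$ we get
$$L_n\lesssim\sup_F(\hat\phi_n-\phi)^2+S_N\,\nu(\mathfrak X\setminus F)+T_n+W_N, \tag{8}$$
with a constant independent of $F$. Letting $n\to\infty$ and then $F\uparrow\mathfrak X^\circ$ proves that $L_n\to0$ almost surely.

We always have $\sup_{H_n}\hat\phi_n^2\le\|\mathbf Z\|^2\le NS_N$. Taking $F=\emptyset$ in (8) therefore gives
$$L_n\lesssim S_N+T_n+W_N+NS_N\mathbf 1\{\mathfrak X\text{ is not full}\}.$$
The last term has mean $\lesssim Ne^{-cN}$, by Lemma 3.2 with one observation left out at a time. The other three terms converge in mean. So $(L_n)$ is uniformly integrable, and part 1 follows.

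**Step V.** Now assume that hyperbolicity fails, so that $\mathfrak X$ is not engulfing. We look for positions at which one observation controls the estimator on a set of measure much larger than $1/n$.

**Lemma 3.5.** *For each $k\ge1$ there are arbitrarily small $t>0$ for which, with $n=\lceil1/t\rceil$, some Borel set $E$ with $\nu(E)=1/n$ has the following property. For each $x\in E$ there are caps $Q_1,\dots,Q_k$ of volume $t$ with $x\in Q_l^2$, and convex bodies $G_l\subset Q_l^8\setminus Q_l^6$ of volume $8^{-d}t$ with disjoint cores. Finitely many such systems suffice for all $x\in E$.*

**Lemma 3.6.** *There is $c_1>0$, depending only on $\nu$, such that the following holds whenever $t<c_1$ in Lemma 3.5. If $Y=\sigma(X)\xi$ as in Theorem 3.1 and $\sigma\ge M>0$ on $E$, then with probability at least $c_1$,*
$$\nu\{x\in H_n:\hat\phi_n(x)\ge M/6-b_n\}\ge c_1k/n .$$

Apply these lemmas with $k=4^j$, obtaining sets $E_j$ and increasing sample sizes $n_j\ge4^j$. Put
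$$M_j^2=2^{-j}n_j,\qquad\sigma^2=1+\sum_{j\ge1}M_j^2\mathbf 1_{E_j}.$$
Then $\mathbf EY^2=2$, so (B1) holds with $\phi=0$. Since $b_n$ is almost surely bounded and $M_j\to\infty$, for large $j$ we have
$$\mathbf P\big(L_{n_j}\ge c_12^j/49\big)\ge c_1/2 .$$
Thus $L_n$ is not bounded in probability, and $\{\limsup L_n=\infty\}$ has positive probability. This event is invariant under finite permutations of the observations. By the Hewitt–Savage law it has probability one. $\square$

*Proof of Theorem 3.2.*

**Step I.** Since $\mathbf E\phi(X)^2<\infty$, Lemma 3.1 gives, almost surely,
$$\sup_{H_n}|\hat\phi_n|\le\max_{i\le n}|\phi(X_i)|+\sqrt{nT_n}=o(\sqrt n).$$
Part 1 follows.

**Step II.** Let $d=1$, and let $\mathbf Z$ be computed from $n+1$ observations. If $X_j$ is neither the smallest nor the largest design point, let $y_j$ be the value at $X_j$ of the estimator computed without observation $j$. Otherwise put $y_j=0$.

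**Lemma 3.7.** *If $X_j$ has left and right neighbors $X_{j_-}$ and $X_{j_+}$, then $|y_j|\le3\max(|Z_{j_-}|,|Z_{j_+}|,|Y_j|)$.*

Put $f_u(z)=z^2\mathbf 1\{|z|>u\}$. Each design point has at most two neighbors. Summing over $j$ and using exchangeability, we obtain
$$\mathbf Ef_{3u}(y_{n+1})\le18\,\mathbf Ef_u(Z_1)+9\,\mathbf Ef_u(Y_1).$$
By Lemma 3.1, $Z_1\to\phi(X_1)$ in $L_2$. Hence the variables $y_{n+1}^2$ are uniformly integrable. By (6), $y_{n+1}-\phi(X_{n+1})\to0$ in probability. Therefore $\mathbf EL_n\le\mathbf E(y_{n+1}-\phi(X_{n+1}))^2\to0$, which is part 2.

**Step III.** We fix the constants for part 3. Let $\mathfrak X$ be the unit ball and $\sigma^2=\mathbf E\epsilon^2$. Choose $s>0$ with $\gamma:=\mathbf P(\epsilon\ge2s)/100>0$.

For a convex body $G$, let $e_G(j)$ be the value of $\mathbf E\|\mathbf Z\|^2$ for $j$ observations with uniform design on $G$ and responses $\epsilon$. Then $e_G(j)\le\sigma^2j$, and $e_G(j)=o(j)$ by Lemma 3.1. All balls have the same function $e_{\rm ball}$. So we can fix an integer $K\ge8$ such that
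$$\mathbf E\,e_{\rm ball}(J)+5\sigma^2\le\gamma s^2K/320 \tag{9}$$
for every nonnegative integer random variable $J$ with mean $K$.

Put $p_k=(4K+12)^{-k}$. Choose disjoint caps $D_1,D_2,\dots$ that miss the ball $\{\|x\|\le1/2\}$. The closure $\mathfrak X_0$ of $\mathfrak X\setminus\bigcup_kD_k$ is a convex body.

**Step IV.** We build $\nu$ in stages. At stage $k$, choose a large $n=n_k>n_{k-1}$ such that $m=p_kn$ is an integer and
$$\lambda:=\frac{20\sigma\sqrt{2Kn}}{s\gamma m}<1 .$$

Take $o\in D_k^\circ$. By scaling and slightly tilting $\delta_{D_k}-\delta_{D_k}(o)$, we find affine functions $\alpha,\beta$ that have independent gradients, vanish at $o$, and are at least $1$ on $\mathfrak X\setminus D_k$. For small enough $\omega\in(0,1)$, there are points $x_1,\dots,x_m\in D_k^\circ$ with
$$\alpha(x_j)=6^j\omega,\qquad\beta(x_j)=6^{-j}\omega .$$
In the coordinates $(\alpha,\beta)$ they lie on a hyperbola centered at $o$. The affine functions $g_j=(6^{-j}\alpha+6^j\beta)/(2\omega)$ satisfy
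$$g_j(o)=0,\qquad g_j(x_j)=1,\qquad g_j(x_i)>3\ \ (i\ne j),\qquad g_j>3\ \text{ on }\mathfrak X\setminus D_k .$$

For $\tau>0$ put
$$x_j''=(1-\tau)\frac{o+x_j}2,\qquad x_j'=(1-\tau)\big((1-\lambda)x_j+\lambda x_j''\big),\qquad\chi_j=\Big(\frac{4(1-g_j)}\lambda-1\Big)_+ .$$
Let $B_0,B_j,B_j',B_j''$ be the balls of radius $\tau/8$ about $o,x_j,x_j',x_j''$. As $\tau\to0$, the values of $g_j$ on these four balls tend to $0$, $1$, $1-\lambda/2$ and $1/2$. On the three balls with an index $i\ne j$, $i\ge1$, the limits exceed $3/2$.

Fix $\tau$ so small that all the balls are disjoint subsets of $D_k$, that $2\sigma\tau\sqrt n\le s/4$, and that
$$\chi_j\le5/\lambda\text{ on }B_0,\qquad\chi_j\ge\tfrac12\text{ on }B_j',\qquad\chi_j=0\text{ on }(\mathfrak X\setminus D_k)\cup B_j\cup\bigcup_{1\le i\le m,\ i\ne j}(B_i\cup B_i'\cup B_i''). \tag{10}$$

The law $\nu$ is a mixture of uniform laws. Stage $k$ contributes:

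- each of $B_0,B_1,\dots,B_m$, with weight $K/n$;
- each $B_j'$ and each $B_j''$, with weight $1/n$;
- the cap $D_k$, with weight $n^{-2}$.

The total weight of stage $k$ is at most $(2K+3)p_k$. So the later stages together weigh at most $p_k/2$, and all stages together at most $1/2$. We give the remaining weight to $\mathfrak X_0$. Then $\nu$ is equivalent to Lebesgue measure on $\mathfrak X$.

**Lemma 3.8.** *If $n=n_k$ is large enough given the earlier stages, then, whatever the later stages, the following event $\mathcal E_k$ has probability at least $1/2$. The hull $H_n$ contains $\{\|x\|\le1/4\}$; $\|\mathbf Y\|\le2\sigma\sqrt n$; the ball $B_0$ contains a design point; and for at least $\gamma m$ indices $j$ there are design points in $B_j$ and $B_j'$ with fitted values at most $s/4$ and at least $s$, respectively.*

**Step V.** Suppose that $\mathcal E_k$ occurs. Take one of these indices $j$, with the corresponding design points $u_0\in B_0$, $u\in B_j$ and $u'\in B_j'$. For every $x\in B_j''$, the choice of centers and radii gives
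$$x=(1-\tau)\frac{u_0+u}2+\tau w,\qquad u'=(1-\tau)\big((1-\lambda)u+\lambda x\big)+\tau w',$$
with $\|w\|,\|w'\|\le1/4$. The first identity shows that $x\in H_n$. Any least squares fit $\psi$ satisfies $\psi(w')\le\|\mathbf Z\|\le2\sigma\sqrt n$, so the second gives
$$s\le\psi(u')\le s/4+(1-\tau)\lambda\psi(x)+s/4 .$$
Hence $\psi(x)\ge s/(2\lambda)=c_2p_k\sqrt n$, where $c_2=s^2\gamma/(40\sigma\sqrt{2K})$.

These balls $B_j''$ have total measure at least $\gamma p_k$. We may choose $n_k$ so large that also $a_{n_k}\le\min(c_2,\gamma)p_k$. The events $\mathcal E_k$ occur infinitely often with probability at least $1/2$, and so with probability one by the Hewitt–Savage law. $\square$

*Proof of Corollary 3.1.* For bounded $\varrho$, use (6) and dominated convergence. For unbounded $\varrho$, put $\varrho_n=\varrho(\min(n^{1/4},\beta_n))$ and apply Theorem 3.2 with $a_n=\max(n^{-1/4},(1+\varrho_n)^{-1/2})$. Infinitely often, each of the integrals in question is at least $a_n\varrho_n$, which tends to infinity. $\square$

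## 4 Proofs of the lemmas

### 4.1 Proof of Lemma 3.1

By (1) with $\psi=\phi$, we have $nT_n\le\sum_i\epsilon_i(Z_i-\phi(X_i))$. Split the sum according to whether $X_i$ lies in a compact $F\subset\mathfrak X^\circ$, and use $2xy\le x^2+y^2$ outside $F$. This gives
$$T_n\le2\sup_F|\hat\phi_n-\phi|\cdot\frac1n\sum_i|\epsilon_i|+\frac1n\sum_i\epsilon_i^2\mathbf 1\{X_i\notin F\}.$$
By (6), $\limsup T_n\le\mathbf E[\epsilon^2\mathbf 1\{X\notin F\}]$ almost surely, and the right side tends to zero as $F\uparrow\mathfrak X^\circ$. The case $F=\emptyset$ gives uniform integrability. $\square$

### 4.2 Proof of Lemma 3.2

Each cell has a binomial count with mean at least $2\kappa N|G|$, even with three observations omitted. Chernoff's bound gives the first assertion.

Let $\mathfrak X$ be full, and put $q=(S_N/\kappa)^{1/2}$. Since $\|\mathbf Z\|^2\le NS_N$, every convex subset of $\mathfrak X$ of volume at least $\eta$ contains a design point with $|Z_i|\le q$. By (5) and separation, $\mathfrak X^\flat$ lies in the convex hull of such points. So $\hat\phi_n\le q$ on $\mathfrak X^\flat$.

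For any $j$, the set $(\mathfrak X^\flat+X_j)/2$ has volume $4^{-d}\ge\eta$, and $\hat\phi_n\le(q+Z_j)/2$ on it. It contains a design point with fitted value at least $-q$. Hence $Z_j\ge-3q$. $\square$

### 4.3 Proof of Lemma 3.3

Write $m=m_U$ and $b=b_n$. Level sets are taken inside $\mathfrak X$.

*Claim 1. If $\ell$ is a minorant and $D=\{\ell\ge s\}$ meets $U'$ and has volume at least $t/2$, then $s\le m$.*

We first show that $|D\cap U^*|\ge t/2$. If $|D|\le2|U^{4A}|$, this follows from (a). Otherwise let $g=\ell-s$, or $g=1$ if $D=\mathfrak X$, and put
$$D_\theta=\{(1-\theta)g+\theta(4A-\delta_U)\ge0\},\qquad0\le\theta\le1 .$$
All these sets contain $D\cap U'$. For $\theta>0$ the defining function is strictly positive there, and for $\theta=0$ it is not identically zero. Hence $|D_\theta|$ varies continuously from $|D|$ to $|U^{4A}|$.

Choose $\theta$ with $|D_\theta|=2|U^{4A}|$. By (a), $D_\theta\subset U^*$. The set $D_\theta\setminus U^{4A}$ lies in $D$ and has volume at least $t$, as required.

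By (5), the core of $D\cap U^*$ has volume at least $\eta t$, and $v\ge\eta t$ on it. It contains at least $\kappa Nt$ design points, and each of them satisfies $Z_i-\phi(X_i)\ge s-\Phi$. The definition of $m$ now gives $s\le m$.

*Claim 2. Let $V$ be $U$ or $U'$. If a minorant $\ell$ exceeds $2m+b$ somewhere on $V$, then $\{\ell\ge-b\}\subset V^{2A}$.*

Put $s=(\max_V\ell-b)/2$, so that $m<s<\max_V\ell$. The cap $D=\{\ell\ge s\}$ meets $V$, and Claim 1 gives $|D|<t/2$. By engulfing, $D\subset V^A$.

With $\bar\ell=\max_{\mathfrak X}\ell$, the depth function of $D$ is $(\bar\ell-\ell)/(\bar\ell-s)$. Since $2s+b\le\bar\ell$, it is at most $2$ on $\{\ell\ge-b\}$. Thus $\{\ell\ge-b\}\subset D^2\subset V^{2A}$, by Lemma 2.1.

The first assertion of the lemma is Claim 1 for an optimal minorant at $x$, with $s=\hat\phi_n(x)$.

For the second, choose minorants $\ell_i$ with $\ell_i(X_i)=Z_i$. Let $\psi$ be the maximum of the constant $-b$ and of those $\ell_i$ for which $X_i\notin U^*$. Each such $\ell_i$ is at least $-b$ at a point outside $U^*\supset(U')^{2A}$. Claim 2 therefore shows that $\psi\le2m+b$ on $U'$.

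The numbers $u_i=Z_i-\psi(X_i)$ satisfy $0\le u_i\le Z_i+b$, and vanish when $X_i\notin U^*$. By (1),
$$\sum u_i^2\le\sum u_i(Z_i+b)\le\sum u_i(Y_i+b).$$
By the Cauchy–Schwarz inequality, $\max_iu_i\le R:=\big(\sum_{X_i\in U^*}(Y_i+b)^2\big)^{1/2}$. So $Z_i\le2m+b+R$ whenever $X_i\in U'$.

Finally, suppose that $\hat\phi_n(x)>2m+b$, and take $\theta$ and $\ell$ optimal in (3). If $\theta_i>0$, then $\ell(X_i)=Z_i\ge-b$, and Claim 2 with $V=U$ gives $X_i\in U'$. Hence $\hat\phi_n(x)=\sum\theta_iZ_i\le2m+b+R$. $\square$

### 4.4 Proof of Lemma 3.4

For a set $J$ of at most three indices, let $I_U^J$ be the value of $I_U$ when those observations are not counted. It increases with $J$, is independent of the omitted observations, and has mean $\lesssim e^{-cNt}$.

Let $A_3$ be a constant with $|U^{**}|\le A_3t$, and put $\omega(t)=\mathbf E[(1+Y^2)\mathbf 1\{v(X)\le A_3t\}]$. This function is bounded and tends to zero with $t$. Expand $S_N$ in the definition of $W_N$, and bound $I_U$ by $I_U^{\{i,j\}}$ in a term involving observations $i$ and $j$. By (c),
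$$\mathbf EW_N\lesssim\sum_tNt\,e^{-cNt}\omega(t).$$
The right side tends to zero by dominated convergence in the variable $Nt\in2^{\mathbb Z}$.

For almost sure convergence, put $R_i=\min(1+Y_i^2,N)$ and
$$V_t=\sum_{U\in\mathcal U_t}I_U\sum_{i\le2N}R_i\mathbf 1\{X_i\in U^{**}\},\qquad\widetilde W_N=\sum_ttV_t\le W_N .$$
Almost surely $S_N$ is bounded and $\max_{i\le2N}Y_i^2=o(N)$, so $W_N\le S_N\widetilde W_N$ eventually. By Chebyshev's inequality and the Borel–Cantelli lemma, it suffices to show that $\operatorname{Var}\widetilde W_N$ is summable over powers of two.

Let $V_t^{(i)}$ be $V_t$ computed without observation $i$. Only the boundedly many terms with $X_i\in U^{**}$ change. By the Cauchy–Schwarz inequality,
$$(V_t-V_t^{(i)})^2\lesssim\sum_{U\in\mathcal U_t}\ \sum_{j,l\le2N}I_U^{\{i,j,l\}}R_j^2\,\mathbf 1\{X_i,X_j,X_l\in U^{**}\}.$$
Sum over $i$ and take expectations. Each distinct index other than $j$ contributes a factor $\lesssim Nt$. The Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1) therefore gives
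$$\operatorname{Var}V_t\le\sum_i\mathbf E(V_t-V_t^{(i)})^2\lesssim N(1+Nt)^2e^{-cNt}\,\mathbf ER_1^2 .$$
By Minkowski's inequality,
$$(\operatorname{Var}\widetilde W_N)^{1/2}\lesssim\Big(\frac{\mathbf ER_1^2}N\Big)^{1/2}\sum_tNt(1+Nt)e^{-cNt/2}\lesssim\Big(\frac{\mathbf ER_1^2}N\Big)^{1/2}.$$
Since $\sum_k2^{-k}\min(y,2^k)^2\le4y$ for $y>0$, the variances are summable. $\square$

### 4.5 Proof of Lemma 3.5

For arbitrarily large $A$, there are caps $C,D$ with a common point $y$ such that $|D|\le|C|$ and $D\not\subset C^A$. Since $C^A\ne\mathfrak X$, Lemma 2.1 gives $t:=2|C|\le2d/(A-1)$. We may assume that $8^dt<1$.

Put $\delta_\theta=(1-\theta)\delta_C+\theta\delta_D$. The set $\{\delta_\theta\le1\}\cap\mathfrak X$ contains $y$ and lies in $C\cup D$, so its volume is at most $t$. In particular $\delta_\theta$ is not constant. Its sublevel set $Q_\theta\subset\mathfrak X$ of volume exactly $t$ is a cap containing $y$. The centroid $g_\theta$ of $Q_\theta$ is continuous in $\theta\in[0,1]$.

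Lemma 2.1 gives $\delta_C(g_0)\le1+2d$. Since $Q_1\supset D$, (4) gives $\delta_C(g_1)\ge A/(d+1)$. Hence $\Lambda:=h(g_0,g_1)\to\infty$ as $A\to\infty$.

As $Q_\theta^8\ne\mathfrak X$, there is $q_\theta\in\mathfrak X$ with $\delta_{Q_\theta}(q_\theta)=8$. The body $G_\theta=(Q_\theta+7q_\theta)/8$ has volume $8^{-d}t$ and lies in $Q_\theta^8\setminus Q_\theta^6$. For $z\in G_\theta^\flat$ and affine $\delta\ge0$ on $\mathfrak X$, the definition of the core, Lemma 2.1 and (4) give
$$\delta(g_\theta)/16\le\delta(z)\le8(d+1)\delta(g_\theta).$$
So $h(z,g_\theta)\le h_0:=\log(128(d+1))$. The cores of $G_\theta$ and $G_{\theta'}$ are therefore disjoint whenever $h(g_\theta,g_{\theta'})\ge3h_0$.

By continuity, choose $\theta_j$ with $h(g_0,g_{\theta_j})=3h_0j$ for $1\le j\le J:=\lfloor\Lambda/(3h_0)\rfloor$. Put $\tau=e^{-(3k+1)h_0}$ and
$$E'=(1-\tau)y+\tau\bigcup_{j\le J}G_{\theta_j}^\flat .$$
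Then $|E'|=J(\tau/16)^dt$. For large $A$ we have $\nu(E')\ge t\ge1/n$ and $\Lambda\ge6h_0k$. Choose $E\subset E'$ with $\nu(E)=1/n$.

Let $x=(1-\tau)y+\tau z\in E$, with $z\in G_{\theta_j}^\flat$. One of $g_0,g_1$ is at distance at least $3h_0k$ from $g_{\theta_j}$. So there are $k$ parameters $\theta$, depending only on $j$, at which $h(g_{\theta_j},g_\theta)$ takes the values $3h_0,6h_0,\dots,3kh_0$. The corresponding cores are disjoint. For each of these parameters $h(z,g_\theta)\le(3k+1)h_0$, so
$$\delta_{Q_\theta}(x)\le1+\tau e^{(3k+1)h_0}\delta_{Q_\theta}(g_\theta)\le2 .\qquad\square$$

### 4.6 Proof of Lemma 3.6

All constants in this proof depend only on $\nu$. Condition on $X_1=x\in E$. Call $l\le k$ *successful* if none of $X_2,\dots,X_n$ lies in $Q_l^6$ and every $\eta$-cell of $G_l$ contains one of them.

This event involves boundedly many disjoint sets, each of measure comparable to $1/n$. For small $t$ its probability is therefore at least some $c>0$. Since there are at most $k$ successes, with probability at least $c/2$ there are at least $ck/2$ of them.

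Let $l$ be successful, and write $\delta=\delta_{Q_l}$. Among the design points, $(6-\delta)_+$ is positive only at $X_1$, so (1) gives $Z_1\ge Y_1$. Moreover
$$\ell=-b_n+(Z_1+b_n)(1-\delta/6)$$
is a minorant. By (5) and separation, $G_l^\flat\subset H_n$. On $(x+G_l^\flat)/2\subset H_n$ we have $\delta\le5$, and hence $\hat\phi_n\ge\ell\ge Y_1/6-b_n$. These sets are disjoint for different $l$, and each has volume $32^{-d}t$.

Thus the desired bound holds if $X_1\in E$, $\xi_1\ge1$ and there are at least $ck/2$ successes. That event has probability at least $c'/n$. Define the analogous event for each observation, and let $\Gamma$ count those that occur. Then $\mathbf E\Gamma\ge c'$. Also $\mathbf E\Gamma^2\le2$, since $\Gamma\le\#\{i\le n:X_i\in E\}$. By the Cauchy–Schwarz inequality, $\mathbf P(\Gamma>0)\ge c'^2/2$. $\square$

### 4.7 Proof of Lemma 3.7

Let $\mathbf Z'$ list the values, at all $n+1$ design points, of the estimator computed without observation $j$. It is the fitted vector for the responses obtained by replacing $Y_j$ with $y_j$: it minimizes the other $n$ terms of the criterion and makes the $j$th term zero.

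Adding the first inequality in (1) for the two problems gives $\|\mathbf Z-\mathbf Z'\|^2\le(Z_j-y_j)(Y_j-y_j)$. Hence, for $i\ne j$,
$$(Z_i-Z_i')^2\le(Z_j-y_j)(Y_j-Z_j)\le(Y_j-y_j)^2/4 .$$
In dimension one, $y_j$ is a convex combination of $Z'_{j_-}$ and $Z'_{j_+}$. So
$$|y_j|\le\max(|Z_{j_-}|,|Z_{j_+}|)+(|Y_j|+|y_j|)/2,$$
and the lemma follows. $\square$

### 4.8 Proof of Lemma 3.8

Label each observation with the mixture component that produced it. Allowing a separate convex function for each label can only increase the maximum in (2). We bound the resulting contributions to $\mathbf E\|\mathbf Z\|^2$:

- The body $\mathfrak X_0$ and the finitely many components of earlier stages contribute $o(n)$.
- Each of $B_1,\dots,B_m$ contributes $\mathbf E\,e_{\rm ball}(J)$, where $J$ is binomial with mean $K$.
- All remaining components together contribute at most $\sigma^2(2m+K+1+m/2)$.

As $m=p_kn$, (9) gives $\mathbf E\|\mathbf Z\|^2\le\gamma ms^2K/320$ for large $n$. So with probability at least $9/10$,
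$$\|\mathbf Z\|^2\le\gamma ms^2K/32. \tag{11}$$
By Chebyshev's inequality, with probability at least $7/8$ the label $B_0$ occurs between $1$ and $2K$ times.

Call $j$ *suitable* if the label $B_j$ occurs at least $K/2$ times, $B_j''$ does not occur, and $B_j'$ occurs exactly once, with a response of at least $2s$. By the Poisson limit, the probability of this tends to
$$\mathbf P\big(\mathrm{Poisson}(K)\ge K/2\big)\,e^{-2}\,\mathbf P(\epsilon\ge2s)\ge6\gamma .$$
The probability that two given indices are both suitable tends to the square of this limit. By Chebyshev's inequality, there are at least $3\gamma m$ suitable indices with probability tending to one.

Also with probability tending to one, the label $D_k$ does not occur, $\|\mathbf Y\|\le2\sigma\sqrt n$, and the hull of the observations labeled $\mathfrak X_0$ contains $\{\|x\|\le1/4\}$. None of these estimates depends on the later stages. For large $n$, all the events above hold together with probability at least $1/2$. Assume that they do.

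If $j$ is suitable and all fitted values in $B_j$ exceed $s/4$, then $B_j$ contributes more than $s^2K/32$ to $\|\mathbf Z\|^2$. By (11), there are at most $\gamma m$ such indices.

Let $\mathcal J$ be the set of suitable $j$ for which the fitted value in $B_j'$ is less than $s$. If $\mathcal J$ is nonempty, apply (1) to the convex function $\chi=\max_{j\in\mathcal J}\chi_j$. The balls $B_j''$ with $j\in\mathcal J$ contain no design points. So, by (10), $\chi$ vanishes at all design points outside $B_0\cup\bigcup_{j\in\mathcal J}B_j'$, and
$$0\ge\sum_i\chi(X_i)(Y_i-Z_i)\ge\frac s2\,\#\mathcal J-\frac5\lambda\sqrt{2K}\,\|\mathbf Y-\mathbf Z\|.$$
Since $\|\mathbf Y-\mathbf Z\|\le2\sigma\sqrt n$, the definition of $\lambda$ gives $\#\mathcal J\le\gamma m$. At least $\gamma m$ suitable indices remain, so $\mathcal E_k$ occurs. $\square$

## A Appendix: results from convex geometry

### A.1 Proof of Lemma 2.1

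If $p\in\mathfrak X$ and $\delta_D(p)=0$, then $D^b\subset p+b(D-p)$. This gives part 1.

For part 2, we may assume that $\delta$ has a unit gradient. Some level section of $G$ has $(d-1)$-dimensional volume at least $|G|/\max_G\delta$. The cone joining it to a maximizer of $\delta$ on $G'$ lies in $G'$ and has height at least $\max_{G'}\delta-\max_G\delta$. Comparing volumes gives the inequality.

For part 3, part 2 shows that $|C^{1+dB}|\ge|D|$. Now apply engulfing to $C^{1+dB}$ and $D$. $\square$

### A.2 Proof of Lemma 2.2

By John's theorem, after an affine map $G$ lies between the balls of radii $1$ and $d$ about the origin. The volume of a convex body is at most its inradius times its surface area, and surface area is monotone under inclusion. So a convex subset of $G$ of volume at least $\zeta|G|$ contains a ball whose radius depends only on $d$ and $\zeta$. Take as cells those half-open cubes of a sufficiently fine fixed grid that lie in $G$. $\square$

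### A.3 Proof of Lemma 2.3

We use three properties of $v$.

- If $y\in C$, then $x\in C^a$ with $a=e^{h(x,y)}$. Hence $v(x)\le e^{dh(x,y)}v(y)$, and $v$ is continuous.
- The sets $\{v>s\}$ are convex, because a cap that meets a segment contains one of its endpoints.
- The centroid $g$ of a cap $C$ has $v(g)\ge|C|/e$, by Grünbaum's inequality.

*Engulfing implies hyperbolicity.* A segment on which $v\le s$ lies in a cap of volume at most $es$. To see this, separate it from the open convex set $\{v>s\}$ and consider the centroid of the resulting cap; if that set is empty, use $\mathfrak X$. By engulfing, a path of at most three such segments lies in a cap of volume $\lesssim s$.

Take a triangle $x,y,w$, a point $z\in[x,y]$, and $s=v(z)$. Since $\{v>s\}$ is convex, we may assume that $v\le s$ on $[x,z]$. Let $s'$ be the smaller of $s$ and the maximum of $v$ on $[x,w]\cup[w,y]$. Let $z'$ be the first point of this path, starting from $x$, at which $v=s'$.

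If $s'<s$, the whole triangle lies in a cap of volume $\lesssim s'$. So in all cases $s\lesssim s'$. The path from $z$ through $x$ to $z'$ lies in a cap $C$ with $|C|\lesssim s$.

For any depth function $\delta$, the cap $\{\delta\le\delta(z)\}$ meets $C$ and has volume at least $s$. By Lemma 2.1, part 3, $\delta(z')\lesssim\delta(z)$. Since $v(z')\gtrsim s$, the reverse inequality follows in the same way. Adding a nonnegative constant to $\delta$ preserves both inequalities. Hence $h(z,z')\lesssim1$.

*Hyperbolicity implies engulfing.* Let $C,D$ be caps that meet, with $|D|\le|C|=t$. After enlarging $D$, we may assume that $|D|=t$. Let $g,g',o$ be the centroids of $C,D,\mathfrak X$, and take $y\in C^2\cap D^2\cap\mathfrak X^\circ$.

We have $v\le2^dt$ on $[y,g]\cup[y,g']$. By hyperbolicity, $v(w)\lesssim t$ at the $h$-midpoint $w$ of $[g,g']$. The point $w$ is also within distance $\Delta$ of a point $z\in[g,o]\cup[g',o]$, and so $v(z)\lesssim t$. We will bound $h(g,g')$, and by symmetry we may assume that $z=(1-u)g+uo$.

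The body $G=(1-u)C+u\mathfrak X$ contains $C$ and $z$. The Minkowski–Radon inclusions for $C$ and $\mathfrak X$ give $z-(G-z)/d\subset G$. Thus the set $G\cap(2z-G)$, which is symmetric about $z$, has volume at least $d^{-d}|G|$. It follows that $|G|\le2d^dv(z)\lesssim t$.

For affine $\delta\ge0$ on $\mathfrak X$, Lemma 2.1 and (4) now give $\delta(z)\lesssim\max_C\delta\lesssim\delta(g)$. Also $\delta(g)\le(d+1)\delta(o)$ by (4), so $\delta(g)\le(d+1)\delta(z)$. Therefore $h(g,z)\lesssim1$, and $h(g,g')=2h(g,w)\lesssim1$. Finally,
$$\max_D\delta_C\le(d+1)\delta_C(g')\lesssim\delta_C(g)\le1,$$
which is the engulfing property. $\square$

## References

Balázs, G., György, A. and Szepesvári, C. (2015). Near-optimal max-affine estimators for convex regression. *Proceedings of AISTATS 2015*.

Bárány, I. and Larman, D. G. (1988). Convex bodies, economic cap coverings, random polytopes. *Mathematika*, 35:274–291.

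Benoist, Y. (2003). Convexes hyperboliques et fonctions quasisymétriques. *Publ. Math. IHÉS*, 97:181–237.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Cheng, Z. and Zhang, Z. (2026). On the risk of convex least squares at a fixed strongly convex function. arXiv:2612.45956.

Ghosal, P. and Sen, B. (2017). On univariate convex regression. *Sankhyā A*, 79:215–253.

Grünbaum, B. (1960). Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific J. Math.*, 10:1257–1261.

Gutiérrez, C. E. and Huang, Q. (2000). Geometric properties of the sections of solutions to the Monge–Ampère equation. *Trans. Amer. Math. Soc.*, 352:4381–4396.

Han, Q. and Wellner, J. A. (2016). Multivariate convex regression: global risk bounds and adaptation. arXiv:1601.06844.

Karlsson, A. and Noskov, G. A. (2002). The Hilbert metric and Gromov hyperbolicity. *Enseign. Math.*, 48:73–89.

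Kur, G., Gao, F., Guntuboyina, A. and Sen, B. (2024). Convex regression in multidimensions: suboptimality of least squares estimators. *Ann. Statist.*, 52. arXiv:2006.02044.

Liao, Z., Dai, S., Lim, E. and Kuosmanen, T. (2024). Overfitting reduction in convex regression. arXiv:2404.09528.

Lim, E. and Glynn, P. W. (2012). Consistency of multidimensional convex regression. *Oper. Res.*, 60:196–208.

Seijo, E. and Sen, B. (2011). Nonparametric least squares estimation of a multivariate convex regression function. *Ann. Statist.*, 39:1633–1657. Numbering follows arXiv:1003.4765.

Stone, C. J. (1977). Consistent nonparametric regression. *Ann. Statist.*, 5:595–620.

Vu, V. H. (2005). Sharp concentration of random polytopes. *Geom. Funct. Anal.*, 15:1284–1318.

Wang, X. (2026). Risk and bias of least squares in convex and Lipschitz regression. arXiv:2612.35456.
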